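# On the Exact Mutual Information Bottleneck of Overlapping Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many filters a convolutional layer can use before further filters stop raising its maximum mutual information (MMI). For non-overlapping windows, Foggo and Yu found that the answer is the size of one patch. We settle the overlapping case. For images with $C$ channels, a $k\times k$ kernel and stride $s\le k$, the answer is exactly $Csk$, with either linear or relu activation. That many filters suffice for every input distribution, and one fewer fails on an open set of Gaussian inputs. The lower bound comes from an exact sum of squares count for matrix trigonometric polynomials in two variables. We also show that, on stationary Gaussian data, $N$ filters attain at least the fraction $N/(N+Cs^2+1)$ of the MMI available at unlimited width, whatever the kernel size.

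## 1 Introduction

The MMI of an architecture, introduced by Foggo and Yu [1], is the largest value of $I(X;Z)$ that its noisy representation $Z$ can have under a Frobenius norm constraint on the weights. They call the structural parameter that limits it the *MMI bottleneck*. For a convolutional layer with non-overlapping windows, they show that the bottleneck is the smaller of the number of filters and the patch size $Ck^2$. They also suggest that this conclusion survives when windows overlap.

Overlap, however, creates a second candidate. A window sees $Ck^2$ numbers, but the image contains only $Cs^2$ numbers per output position. Which count is the bottleneck? We prove that it is their geometric mean, $Csk$, for every $C$ and all $s\le k$.

The upper bound is a form of matrix spectral factorization [2], and we prove it by the classical minimum-delay argument [3]. Our main contribution is the matching lower bound. It requires $Csk$ filters whose joint power spectrum cannot be produced by fewer filters of the same size.

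The closest work in learning theory is that of Jagadeesan, Razenshteyn and Gunasekar [4], who study when the norm cost of a one-dimensional linear convolutional network stops depending on its width. Two-variable factorization theorems such as [5] allow the kernel to grow, so they address a different question. The closest lower bounds concern Pythagoras numbers, which count squares of real scalar polynomials. Scheiderer [6] determined these to within one for ternary forms (see [7] for recent work), and Blekherman, Sinn, Smith and Velasco [8] determined them for sufficiently tall prisms. From [6, 8] we borrow the strategy of prescribing zeros until a sum of squares representation becomes unique. Their bounds do not give our count: one filter supplies two real squares, real weights force the zeros to be symmetric, and channels and strides make the spectrum a matrix with unequal degrees. We know of no earlier exact count for these layers.

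## 2 Notation, Background, and Motivation

Fix integers $C\ge1$, $1\le s\le k$ and $M\ge 2\lceil k/s\rceil-1$. The input $X$ is an image with $C$ channels on the periodic grid $(\mathbb Z/Ms)^2$, and has finite second moments. A *bank* of $N$ filters is a real array $W=(W_{j,c,a})$ with $1\le j\le N$, $1\le c\le C$ and $a\in\{0,\dots,k-1\}^2$. It acts by

$$(T_WX)_{j,m}=\sum_{c,a}W_{j,c,a}\,X_{c,\,sm+a},\qquad m\in(\mathbb Z/M)^2 .$$

As in [1], the representation is $Z=T_WX+b+\eta$, with one bias per filter and independent noise $\eta\sim\mathcal N(0,\sigma^2 Id)$. We define

$$\mathrm{MMI}_N\triangleq\sup_{\|W\|^2\le F,\ b} I_{W,b}(X;Z),$$

where $\|W\|$ is the Frobenius norm. Since filters may be zero, $\mathrm{MMI}_N$ is nondecreasing in $N$.

We call $X$ *stationary* if its law is invariant under shifts by multiples of the stride. The identical independent blocks assumed in [1] are a special case.

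Write $A_W\triangleq T_W^TT_W$. Two banks are *equivalent* if they have the same $A_W$. The *length* of a bank is the least number of filters in an equivalent bank.

The motivation in [1] for computing MMI is to control $I(X;Z)$ through the choice of architecture. For that purpose one needs to know the range in which the number of filters has any effect.

## 3 The MMI Bottleneck and Overlapping Windows

Two lemmas reduce the question to finding the largest possible length. All lemmas are proved in the appendix.

**Lemma 1.** *Equivalent banks have the same Frobenius norm, and give the same $I(X;Z)$ for every input. Every bank has length at most $Csk$.*

The second lemma runs the water-filling calculation of [1] backwards. It starts from a bank and produces data for which that bank is optimal.

**Lemma 2.** *Let $\|W_0\|^2=F$, let $\mu$ exceed the largest eigenvalue of $A_{W_0}$, and let $X\sim\mathcal N\big(0,\sigma^2(\mu\, Id-A_{W_0})^{-1}\big)$. Then $X$ is stationary. Among banks with $\|W\|^2\le F$ and any number of filters, the maximizers of $I(X;Z)$ are exactly the banks equivalent to $W_0$.*

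**Theorem 1.** *Let $F>0$ and $\sigma^2>0$.*

*(a) For every input, $\mathrm{MMI}_N=\mathrm{MMI}_{Csk}$ for all $N\ge Csk$.*

*(b) There is a nonsingular stationary Gaussian input for which $\mathrm{MMI}_N<\mathrm{MMI}_{Csk}$ for all $N<Csk$. The same holds for all Gaussian inputs with sufficiently close covariance.*

*Proof.* Part (a) follows from Lemma 1. Theorems 2 and 3 below supply a bank of length $Csk$. Scale it to squared norm $F$ and take the input of Lemma 2. For Gaussian data, $I(X;Z)$ does not depend on the bias and is jointly continuous in the bank and the covariance. By compactness, each $\mathrm{MMI}_N$ is attained and is continuous in the covariance. No bank with fewer than $Csk$ filters is a maximizer in Lemma 2, which gives (b). ∎

The MMI bottleneck of the layer is therefore $\min\{N,Csk\}$. At $s=k$ this is the value found in [1]. Some common layers are listed below.

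| Layer | Inputs per position $Cs^2$ | Saturation width $Csk$ | Patch size $Ck^2$ |
|---|---|---|---|
| $3\times3$, stride 1 | $C$ | $3C$ | $9C$ |
| $3\times3$, stride 2 | $4C$ | $6C$ | $9C$ |
| $7\times7$, stride 2, RGB | 12 | 42 | 147 |

## 4 Linear Convolutional Layers

We now construct banks of length $Csk$. We first rewrite filters as polynomials, using the standard polyphase and Fourier decompositions [9, 10].

Put $n\triangleq Cs^2$. A filter splits into $n$ *components* $\gamma=(c,l_1,l_2)$, where $0\le l_1,l_2<s$. Component $\gamma$ consists of the weights in channel $c$ with $a\equiv(l_1,l_2)\pmod s$. Its size is $\alpha_\gamma\times\beta_\gamma$, where

$$\alpha_\gamma=\lceil (k-l_1)/s\rceil,\qquad \beta_\gamma=\lceil (k-l_2)/s\rceil .$$

Let $\mathcal V$ be the space of row vectors $f=(f_\gamma)$ of real polynomials with $\deg_xf_\gamma<\alpha_\gamma$ and $\deg_yf_\gamma<\beta_\gamma$. Write $f^-(x,y)\triangleq f(-x,-y)$.

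**Lemma 3.** *There is a linear bijection from filters to $\mathcal V$ under which banks $(f_j)$ and $(g_j)$ are equivalent if and only if*

$$\sum_j (f_j^-)^Tf_j=\sum_j (g_j^-)^Tg_j. \tag{1}$$

On the plane $(\mathrm i\mathbb R)^2$, the vector $f^-$ is the complex conjugate of $f$. So (1) equates two sums of Hermitian squares.

### 4.1 Single Channel, Unit Stride Case

**Theorem 2.** *Let $C=s=1$. For every $k$ there is a bank of length $k$.*

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. Among real polynomials of degree less than $k$ in each variable, let $\mathcal E_k$ and $\mathcal O_k$ be the spans of the monomials of even and odd total degree. The identity

$$f(\mathrm ix,\mathrm iy)=e(x,y)+\mathrm i\,o(x,y)$$

identifies a filter with a pair $(e,o)\in\mathcal E_k\times\mathcal O_k$. By Lemma 3, two banks are equivalent exactly when they have the same $\sum_j(e_j^2+o_j^2)$.

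We will construct a finite set $S\subset\mathbb R^2$ such that the space $U=\{u\in\mathcal O_k:u|_S=0\}$ has dimension $k$ and has the following property.

> **(R)** Let $(u_a)$ be a basis of $U$, let $G$ be a real symmetric matrix, and let $e_j\in\mathcal E_k$. If $\sum_{a,b}G_{ab}u_au_b+\sum_je_j^2=0$, then $G=0$.

This suffices. Take the bank with filters $(0,u_a)$, and any equivalent bank $(e_j,o_j)_{j\le N}$. Evaluating on $S$ shows that $o_j\in U$, say $o_j=\sum_aB_{ja}u_a$. Property (R) gives $B^TB=Id_k$, so $N\ge k$.

We place $S$ on hyperbolas $xy=c$ with $c\ne0$. Write $f[c](x)\triangleq f(x,c/x)$ and $t=x^2$. The monomial $x^ay^b$ restricts to $c^bx^{a-b}$. Hence $\mathcal O_k$ restricts onto the odd Laurent polynomials with exponents in $[1-k,k-1]$, and $\mathcal E_k$ onto the even ones. The kernels are $(xy-c)\mathcal O_{k-1}$ and $(xy-c)\mathcal E_{k-1}$.

For even $k$ we maintain two further properties:

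- **(P1)** Evaluation $\mathcal O_k\to\mathbb R^S$ is onto. Since $\dim\mathcal O_k=k^2/2$ and $\dim U=k$, this is equivalent to $|S|=k^2/2-k$.
- **(P2)** For all but finitely many $c$, the map $u\mapsto u[c]$ is injective on $U$.

In checking (R), we write $Q=\sum G_{ab}u_au_b$. Note that the $e_j$ in (R) necessarily vanish on $S$.

*Base case $k=2$.* Take $S=\emptyset$, so $U=\mathrm{span}\{x,y\}$ and $\mathcal E_2=\mathrm{span}\{1,xy\}$. In (R), the coefficients of $1$ and $x^2y^2$ force all $e_j=0$, and then $G=0$. Properties (P1) and (P2) are clear.

*From even $k$ to $k+2$.* Choose $c>0$ such that restriction at both $c$ and $-c$ is injective on $U$, and such that $\omega\triangleq x^2y^2-c^2$ has no zero on $S$. Consider the linear system

$$t\,u[c]+u'[c]=0,\qquad t\,u[-c]-\rho\,u'[-c]=0,\qquad u,u'\in U. \tag{2}$$

At $\rho=0$ it has only the zero solution. The same is then true for all but finitely many $\rho$, and we fix such a $\rho>0$.

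Choose monic polynomials $R_+,R_-$ of degree $k$, each with $k$ distinct positive roots, such that $R_+(0)=\rho R_-(0)$. Form $S'$ by adding to $S$ the $2k$ points $(\sqrt t,\pm c/\sqrt t)$ with $R_\pm(t)=0$.

For $f\in\mathcal O_{k+2}$ we have $f[\pm c]=x^{-k-1}p_\pm(t)$ with $\deg p_\pm\le k+1$. The coefficients of $t^{k+1}$ in $p_+$ and $p_-$ are equal, since both come from the monomial $x^{k+1}$. Their constant terms are opposite, since both come from $y^{k+1}$ and $k+1$ is odd. These are the only constraints on $(p_+,p_-)$, because the joint restriction has kernel $\omega\mathcal O_k$ and hence rank $2k+2$. The restrictions that vanish at the new points are therefore exactly

$$p_+=R_+(t)(\lambda t+\kappa),\qquad p_-=R_-(t)(\lambda t-\rho\kappa),\qquad \lambda,\kappa\in\mathbb R .$$

Choose $g_1,g_2\in\mathcal O_{k+2}$ realizing $(\lambda,\kappa)=(1,0)$ and $(0,1)$. By (P1), we can add elements of $\omega\mathcal O_k$ to make both vanish on $S$. The space determined by $S'$ is then

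$$U'=\omega U\oplus\mathrm{span}\{g_1,g_2\}.$$

It has dimension $k+2$, and $|S'|=k^2/2+k$ gives (P1). If $f\in U'$ and $f[c']=0$, then $f$ contains neither $x^{k+1}$ nor $y^{k+1}$. So $\lambda=\kappa=0$ and $f\in\omega U$. Thus (P2) passes from $U$ to $U'$.

For (R), suppose $Q+\sum_je_j^2=0$ with $e_j\in\mathcal E_{k+2}$, and write

$$Q=G_{11}g_1^2+2G_{12}g_1g_2+G_{22}g_2^2+\omega(g_1u+g_2u')+\omega^2Q_0,$$

where $u,u'\in U$ and $Q_0$ is a quadratic expression in a basis of $U$. Each $x^ke_j[\pm c]$ is a polynomial in $t$ of degree at most $k$ that vanishes at the roots of $R_\pm$. It therefore equals $\epsilon_{j,\pm}R_\pm(t)$ for a real constant $\epsilon_{j,\pm}$. Restricting the relation to the two hyperbolas and cancelling $x^{-2k-2}R_\pm^2$ gives

$$G_{11}t^2+\Big(2G_{12}+\sum_j\epsilon_{j,+}^2\Big)t+G_{22}=0,$$

$$G_{11}t^2+\Big(-2\rho G_{12}+\sum_j\epsilon_{j,-}^2\Big)t+\rho^2G_{22}=0 .$$

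The first identity forces $G_{12}\le0$ and the second forces $G_{12}\ge0$. Hence $G_{11}$, $G_{12}$, $G_{22}$ and all $\epsilon_{j,\pm}$ vanish, and $e_j=\omega e_j'$ with $e'_j\in\mathcal E_k$.

Dividing the relation by $\omega$ and restricting again gives (2), so $u=u'=0$. What remains is $Q_0+\sum_j(e_j')^2=0$, and (R) for $U$ finishes the step.

*From even $k$ to $k+1$.* Choose $c$ as above, and a polynomial $R$ of degree $k-1$ with distinct positive roots. Add to $S$ the points $(\sqrt t,c/\sqrt t)$ with $R(t)=0$.

Elements of $\mathcal O_{k+1}$ restrict to $x^{1-k}p(t)$ with $\deg p\le k-1$. By (P1) there is $g\in\mathcal O_{k+1}$ that vanishes on $S$ and has $g[c]=x^{1-k}R(t)$. The new space is $U'=(xy-c)U\oplus\mathbb Rg$, of dimension $k+1$.

Suppose that, with $e_j\in\mathcal E_{k+1}$ and $u\in U$,

$$G_{11}g^2+(xy-c)gu+(xy-c)^2Q_0+\sum_je_j^2=0 .$$

On the hyperbola, the powers $x^{\pm2k}$ can come only from the $e_j^2$. So no $e_j[c]$ contains $x^{\pm k}$, and $x^{k-2}e_j[c]$ is a polynomial in $t$ of degree at most $k-2$. It has $k-1$ roots, so it is zero. Thus $G_{11}=0$ and $xy-c$ divides each $e_j$. Dividing the relation by $xy-c$ and restricting gives $u[c]=0$, so $u=0$. Property (R) for $U$ again finishes the step. ∎

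For $k=2$ the resulting bank consists of the horizontal and vertical Haar differences. So even a grayscale $2\times2$ layer can need two filters, although one filter already produces as many outputs as there are pixels.

### 4.2 Multichannel and Strided Case

When $n\ge2$, we use zeros of high order at a few points. A polynomial *vanishes to order $d$* at a point if its derivatives of order less than $d$ vanish there.

For distinct $a,b\in\mathbb C\cup\{\infty\}$, let $E_d(\{a,b\})$ be the space of complex polynomials of degree at most $d$ in each variable that vanish to order $d$ at $(a,a)$ and $(b,b)$. At $(\infty,\infty)$, this condition means that the total degree is at most $d$.

**Lemma 4.** *For every such pair $\pi$, $\dim E_d(\pi)=d+1$. If $\pi\ne\pi'$, then multiplication $E_d(\pi)\otimes E_{d'}(\pi')\to\mathbb C[x,y]$ is injective for all $d,d'\ge0$.*

We would like each component to range over one of these spaces, with zeros that are not symmetric about the origin. Real filters cannot do this. We therefore verify independence for complex filters, and then deform them to real ones by coupling the components.

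**Theorem 3.** *Let $Cs^2\ge2$. Then there is a bank of length $Csk$.*

*Proof.* Write $k=qs+r$ with $q\ge1$ and $0\le r<s$. There are $Cr^2$ square components of size $(q+1)\times(q+1)$ and $C(s-r)^2$ of size $q\times q$. There are also $K\triangleq Cr(s-r)$ components of each of the sizes $(q+1)\times q$ and $q\times(q+1)$.

*Step 1: readouts.* We define $n$ *readouts*. Each is a map $L_\nu f=fv_\nu$, where $v_\nu$ is a real polynomial column vector, and has an assigned degree $d_\nu$.

A square component of size $(d+1)\times(d+1)$ gives the readout $f\mapsto f_\gamma$, of degree $d$.

Match the other components into $K$ couples $(f',f'')$, of sizes $(q+1)\times q$ and $q\times(q+1)$. Each couple gives an *upper* readout of degree $q$ and a *lower* readout of degree $q-1$. These carry a label, $0$ or $\infty$. Use the first row below for $\lceil K/2\rceil$ couples and the second row for the rest.

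| Upper readout | Its label | Its kernel | Lower readout | Its label |
|---|---|---|---|---|
| $yf'-xf''$ | $0$ | $(xh,yh)$ | $f'$ | $\infty$ |
| $f'-f''$ | $\infty$ | $(h,h)$ | $f'$ | $0$ |

Here $h$ ranges over polynomials of degree at most $q-1$ in each variable. Both upper readouts have degree at most $q$ in each variable. The first has no constant term, and the second has no $x^qy^q$ term. Counting gives

$$\sum_\nu(d_\nu+1)=Crs(q+1)+Cs(s-r)q=Csk,\qquad \dim\mathcal V=\sum_\nu(d_\nu+1)^2-K. \tag{3}$$

*Step 2: chains.* Consider the readouts of one degree that occurs. There are at least two, and at least one comes from a square component. If their number is odd, set one square readout aside.

An even number now remain, and the counts of the prescribed labels differ by at most one. We can therefore label the remaining square readouts so that $0$ and $\infty$ occur equally often. Pair the labelled readouts into chains running from label $0$ to label $\infty$. If a readout was set aside, insert it in the middle of one chain.

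Assign pairs $\pi_\nu$ along each chain as follows:

$$\text{two readouts: }\{0,\mathrm i\},\ \{-\mathrm i,\infty\};\qquad \text{three readouts: }\{0,\mathrm i\},\ \{-\mathrm i,2\mathrm i\},\ \{-2\mathrm i,\infty\}.$$

With the convention $-\infty=\infty$, inspection shows that

$$-\pi_\mu\ne\pi_\nu\quad\text{for all }\mu,\nu. \tag{4}$$

*Step 3: a family of subspaces.* For $\tau\in\mathbb C$, let $U_\tau$ consist of the $f\in\mathcal V\otimes\mathbb C$ that satisfy the following conditions on every chain. Here $d$ is the degree of the chain.

- If $\nu$ has label $0$, then $L_\nu f$ vanishes to order $d$ at the origin.
- If $\nu$ has label $\infty$, then $L_\nu f$ has total degree at most $d$. For a lower readout the bound is $d+1$ instead.
- If $\nu'$ follows $\nu$, let $a\in\{\mathrm i,2\mathrm i\}$ be the second listed point of $\pi_\nu$. Then $(L_\nu+\tau L_{\nu'})f$ vanishes to order $d$ at $(a,a)$, and $(\tau L_\nu+L_{\nu'})f$ vanishes to order $d$ at $(-a,-a)$.

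There are two requirements per readout. Each consists of $d(d+1)/2$ linear equations, and for each upper readout one of these equations holds automatically. This leaves $\sum_\nu d_\nu(d_\nu+1)-K$ equations, with coefficients polynomial in $\tau$. By (3), $\dim U_\tau\ge Csk$, with equality exactly when the equations are independent.

*Step 4: the value $\tau=0$.* Order the readouts with the lower ones last, and put

$$U^{(\nu)}=\{f\in U_0:L_\mu f=0\text{ for all }\mu<\nu\}.$$

At $\tau=0$ every condition involves a single readout. By the table, $L_\nu$ maps $U^{(\nu)}$ into $E_{d_\nu}(\pi_\nu)$, or into $xE_{d_\nu}(\pi_\nu)$ if $\nu$ is a lower readout with label $\infty$. Its kernel is $U^{(\nu+1)}$, and the last kernel is zero.

Lemma 4 and (3) now give $\dim U_0\le Csk$. So equality holds, and all these maps are onto. Choose $\mathcal B_\nu\subset U^{(\nu)}$ that $L_\nu$ maps bijectively to a basis of its image. The union of the $\mathcal B_\nu$ is a basis of $U_0$.

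We claim that the matrices $(f^-)^Tg$, for $f,g$ in this basis, are linearly independent. Suppose that $\sum G_{fg}(f^-)^Tg=0$ with $G\neq0$. Let $(\mu,\nu)$ be the lexicographically first pair for which $G$ is nonzero on $\mathcal B_\mu\times\mathcal B_\nu$. Multiply the relation by $(v_\mu^-)^T$ on the left and by $v_\nu$ on the right. Earlier blocks have zero coefficients and later blocks are annihilated, leaving

$$\sum_{f\in\mathcal B_\mu,\ g\in\mathcal B_\nu}G_{fg}\,(L_\mu f)^-\,L_\nu g=0 .$$

After any factors of $x$ are cancelled, this is a nontrivial relation in the product of $E_{d_\mu}(-\pi_\mu)$ and $E_{d_\nu}(\pi_\nu)$. That contradicts (4) and Lemma 4.

*Step 5: deformation to real filters.* The equations of Step 3 are independent at $\tau=0$. By Cramer's rule, for all but finitely many $\tau$ the space $U_\tau$ has a basis of $Csk$ vectors that depend rationally on $\tau$ and specialize to a basis of $U_0$. Independence of the products $(f^-)^Tg$ is witnessed by a minor that is rational in $\tau$ and nonzero at $0$. It therefore also holds for all but finitely many $\tau$.

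Choose such a $\tau$ with $|\tau|=1$. Conjugating the coefficients of $f$ turns the condition on $L_\nu+\tau L_{\nu'}$ at $(a,a)$ into the same condition on

$$L_\nu+\bar\tau L_{\nu'}=\bar\tau(\tau L_\nu+L_{\nu'})$$

at $(-a,-a)$. So conjugation exchanges the two linking conditions, and it preserves the others. Hence $U_\tau$ has a real basis $f_1,\dots,f_{Csk}\in\mathcal V$, and the products $(f_a^-)^Tf_b$ are linearly independent.

*Step 6: the length.* Let $g_1,\dots,g_N$ be a bank equivalent to $(f_a)$. For every complex polynomial column vector $v$, equation (1) gives

$$\sum_j|g_jv|^2=\sum_a|f_av|^2\quad\text{on }(\mathrm i\mathbb R)^2 .$$

A polynomial vanishes to order $d$ at a point $p_0$ of this plane exactly when it is $O(|p-p_0|^d)$ as $p\to p_0$ within the plane. It has total degree at most $d$ exactly when it is $O(|p|^d)$ as $p\to\infty$ within the plane. So every condition of Step 3 passes from the $f_a$ to each $g_j$.

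Thus $g_j=\sum_aB_{ja}f_a$ for a real matrix $B$. Independence of the products turns (1) into $B^TB=Id_{Csk}$, and so $N\ge Csk$. ∎

This completes the proof of Theorem 1. Together, Lemma 1 and Theorems 2 and 3 also give a result about filter banks alone: the largest number of real filters needed to reproduce the power spectrum of a bank, at the same kernel size and stride, is exactly $Csk$.

## 5 Relu Convolutional Layers

Let $\mathrm{MMI}^{\mathrm{relu}}_N$ be defined in the same way from $Z=\mathrm{relu}(T_WX+b)+\eta$. The large-bias argument below is the one used in [1] for fully connected layers. For the upper bound we use the entropic Kneser–Poulsen theorem of Aishwarya and Li [11, Theorem 1.7]. It states that

$$h(\phi(Y)+\eta)\le h(Y+\eta)$$

for every random vector $Y$, every 1-Lipschitz map $\phi$ of the ambient Euclidean space to itself, and independent isotropic Gaussian noise $\eta$. Here $h$ is differential entropy.

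**Theorem 4.** *For every input and every $N$, $\mathrm{MMI}^{\mathrm{relu}}_N=\mathrm{MMI}_N$. In particular, Theorem 1 holds for relu layers.*

*Proof.* For both activations, $I(X;Z)=h(Z)-h(\eta)$. Since relu is 1-Lipschitz, the cited theorem gives $\mathrm{MMI}^{\mathrm{relu}}_N\le\mathrm{MMI}_N$.

Conversely, fix $W$ and set every bias equal to $t$. As $t\to\infty$, the vector $Z-t\mathbf 1$ converges almost surely to $T_WX+\eta$. Mutual information is unchanged by translation and is lower semicontinuous under weak convergence of the joint law. Hence $\mathrm{MMI}^{\mathrm{relu}}_N\ge I(X;T_WX+\eta)$. Take the supremum over $W$. ∎

## 6 Layers with Fewer Filters

The width $Csk$ marks exact saturation. Approximate saturation is governed by the smaller number $n=Cs^2$. The proof uses random projection, a standard tool for rank reduction [12].

**Theorem 5.** *Let $X$ be stationary and Gaussian. For every $N\ge1$, with linear or relu activation,*

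$$\mathrm{MMI}_N\ \ge\ \frac{N}{N+Cs^2+1}\,\mathrm{MMI}_{Csk}.$$

*Proof.* By Theorem 4 we may assume the activation is linear. Take an optimal bank $W$ with $m=Csk$ filters. After an orthogonal change of filters, we may assume they are mutually orthogonal. Let $R$ be an $N\times m$ matrix of independent uniform signs divided by $\sqrt N$. The bank $RW$ has $N$ filters, and $\|RW\|=\|W\|$ for every choice of signs.

Split the input into its $n$ components and take the Fourier transform. The covariance becomes block diagonal with $n\times n$ blocks $\Sigma_\theta$, and $T_W$ becomes block diagonal with $m\times n$ blocks $H_\theta$. Fix a frequency $\theta$ and put

$$B=H_\theta\Sigma_\theta^{1/2}/\sigma,\qquad P=B^*B,\qquad Y=RB,\qquad \hat P=Y^*Y .$$

Then $\mathbb E\hat P=P$. This frequency contributes $\frac12\log\det(Id+P)$ to the mutual information of $W$, and $\frac12\log\det(Id+\hat P)$ to that of $RW$. Moreover,

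$$\log\det(Id+P)=\int_1^\infty \mathrm{Tr}\big[P(P+\lambda)^{-1}\big]\frac{d\lambda}{\lambda}. \tag{5}$$

Fix $\lambda$, and let $\Gamma=(P+\lambda)^{-1}$ and $\delta=\mathrm{Tr}(\Gamma P)\le n$. For real $\kappa$, expanding the squared Frobenius norm of $(\hat P+\lambda)^{-1/2}Y^*-\kappa(\hat P+\lambda)^{1/2}\Gamma Y^*$ gives

$$\mathrm{Tr}\big[\hat P(\hat P+\lambda)^{-1}\big]\ge2\kappa\,\mathrm{Tr}(\Gamma\hat P)-\kappa^2\Big(\mathrm{Tr}\big[(\Gamma\hat P)^2\big]+\lambda\,\mathrm{Tr}(\Gamma^2\hat P)\Big). \tag{6}$$

For a uniform sign vector $\epsilon$ and a Hermitian matrix $\Omega$, we have $\mathbb E(\epsilon^T\Omega\epsilon)^2\le(\mathrm{Tr}\,\Omega)^2+2\,\mathrm{Tr}(\Omega^2)$. Apply this with $\Omega=B\Gamma B^*$. Independence of the rows of $R$, together with $\mathrm{Tr}[(\Gamma P)^2]\le\delta$, gives

$$\mathbb E\,\mathrm{Tr}\big[(\Gamma\hat P)^2\big]=\Big(1-\frac1N\Big)\mathrm{Tr}\big[(\Gamma P)^2\big]+\frac{\mathbb E(\epsilon^T\Omega\epsilon)^2}{N}\le\mathrm{Tr}\big[(\Gamma P)^2\big]+\frac{(n+1)\delta}{N}.$$

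Also $\mathrm{Tr}[(\Gamma P)^2]+\lambda\,\mathrm{Tr}(\Gamma^2P)=\delta$. The right side of (6) therefore has expectation at least

$$2\kappa\delta-\kappa^2\delta\Big(1+\frac{n+1}N\Big).$$

At $\kappa=N/(N+n+1)$ this equals $\kappa\delta$. Integrate using (5) and sum over frequencies. The expected mutual information of $RW$ is at least $\kappa\,\mathrm{MMI}_{Csk}$, so some choice of signs achieves at least this value. ∎

The scale $Cs^2$ cannot be lowered. For a nonsingular Gaussian input,

$$\mathrm{MMI}_N=\tfrac12M^2\min\{N,n\}\log F+O(1)\qquad(F\to\infty).$$

The upper estimate holds because $T_W$ has rank at most $M^2\min\{N,n\}$. The lower estimate is attained by single-weight filters that read distinct components. For $N<n$, the ratio $\mathrm{MMI}_N/\mathrm{MMI}_{Csk}$ thus tends to $N/n$, which is at most twice the guarantee of Theorem 5.

## 7 Conclusion

A convolutional layer with overlapping windows has two relevant widths. On stationary Gaussian data, a constant multiple of $Cs^2$ filters captures any fixed fraction below one of the available information. Capturing all of it takes exactly $Csk$ filters in the worst case. Both widths reduce to the patch size of [1] when the windows do not overlap.

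Our results assume circular padding. The lower bound holds on an open set of inputs, but we have not estimated how much the last filter contributes, and a particular dataset may saturate earlier. We also leave open the optimal rate in Theorem 5 for $N\gg Cs^2$, and the exact saturation width of three-dimensional convolutions.

## Appendix: Proofs of Lemmas

**Proof of Lemma 1.** Since $Ms\ge k$, the positions in one window are distinct, so $\mathrm{Tr}A_W=M^2\|W\|^2$. By the form of the Gaussian likelihood, $T_W^T(Z-b)$ is a sufficient statistic for $X$. Its conditional law is $\mathcal N(A_WX,\sigma^2A_W)$. Both the norm and the mutual information therefore depend only on $A_W$.

Now let $W$ have $N>Csk$ filters. The equivalent banks with $N$ filters form a compact set. Choose one that minimizes the delay

$$\Delta(W)=\sum_{j,c,a}a_1W_{j,c,a}^2 .$$

An orthogonal change of filters preserves both $A_W$ and $\Delta$. Each filter has exactly $Csk$ weights in the strip $a_1<s$. So we can choose the change of filters to make every filter with $j>Csk$ vanish on this strip.

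If one of these filters were nonzero, we could translate it by $(-s,0)$ within the window. This cyclically permutes its outputs, so it preserves $A_W$, and it strictly decreases $\Delta$. Hence all these filters are zero and can be deleted. ∎

**Proof of Lemma 2.** The matrix $A_{W_0}$ commutes with shifts by multiples of $s$, and so does the covariance $\Sigma$. For any bank,

$$I(X;Z)=\tfrac12\log\det(\Sigma/\sigma^2)+\tfrac12\log\det\big(\mu\,Id-A_{W_0}+A_W\big).$$

The last matrix is positive definite. If $\|W\|^2\le F$, then $\mathrm{Tr}A_W\le\mathrm{Tr}A_{W_0}$, so its average eigenvalue is at most $\mu$. By the arithmetic–geometric mean inequality, its determinant is at most $\det(\mu\,Id)$. Equality holds exactly when $A_W=A_{W_0}$. ∎

**Proof of Lemma 3.** Define the $N\times n$ matrix $H(z,w)$ by

$$H_{j,(c,l_1,l_2)}(z,w)=\sum_{a}W_{j,c,\,sa+(l_1,l_2)}\,z^{a_1}w^{a_2},$$

where the sum is over the positions inside the window. Split the input into the $n$ images $(X_{c,\,sm+(l_1,l_2)})_m$ and apply the Fourier transform on $(\mathbb Z/M)^2$. Then $A_W$ becomes block diagonal, with blocks $H(z,w)^*H(z,w)$ at the points $z^M=w^M=1$.

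On the torus, $H^*H$ is a trigonometric polynomial of degree at most $\lceil k/s\rceil-1$ in each variable. Since $M\ge2\lceil k/s\rceil-1$, these blocks determine it. So two banks are equivalent exactly when their matrices $H^*H$ agree on the torus.

Send filter $j$ to the vector with entries

$$f_{j,\gamma}(x,y)=(1+x)^{\alpha_\gamma-1}(1+y)^{\beta_\gamma-1}\,H_{j,\gamma}\Big(\frac{1-x}{1+x},\frac{1-y}{1+y}\Big).$$

This is a linear bijection onto $\mathcal V$, since applying the transformation twice multiplies each component by a nonzero constant. The substitution maps $(\mathrm i\mathbb R)^2$ onto a dense subset of the torus. On that plane,

$$\sum_j(f_j^-)^Tf_j=D^*H^*HD,$$

where $D$ is the diagonal matrix of prefactors. It is invertible and does not depend on the bank. Polynomials that agree on $(\mathrm i\mathbb R)^2$ are equal, which proves the lemma. ∎

**Proof of Lemma 4.** Let $\pi=\{a,b\}$, and omit every factor or term below that contains $\infty$. The polynomials

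$$(x-a)^j(x-b)^{d-j}(y-a)^l(y-b)^{d-l},\qquad 0\le j,l\le d,$$

form a basis of the polynomials of degree at most $d$ in each variable. Their lowest terms at $(a,a)$ are distinct monomials in $x-a$ and $y-a$. So a combination vanishes to order $d$ there exactly when it uses only indices with $j+l\ge d$. Likewise, the condition at $(b,b)$ is $j+l\le d$. At $\infty$ the same argument applies to the highest terms. Therefore

$$E_d(\pi)=\big((x-b)(y-a)\big)^d\,\mathrm{span}\{1,\varphi_\pi,\dots,\varphi_\pi^d\},\qquad \varphi_\pi=\frac{(x-a)(y-b)}{(x-b)(y-a)} .$$

This gives the dimension. For injectivity, it suffices to show that $\varphi_\pi$ and $\varphi_{\pi'}$ are algebraically independent when $\pi\neq\pi'$.

Put $\psi_\pi(t)=\frac1{t-a}-\frac1{t-b}$, so that $\nabla\log\varphi_\pi=(\psi_\pi(x),-\psi_\pi(y))$. If the Jacobian of $(\varphi_\pi,\varphi_{\pi'})$ vanished identically, then

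$$\psi_\pi(x)/\psi_{\pi'}(x)=\psi_\pi(y)/\psi_{\pi'}(y),$$

and this ratio would be constant. Then $\psi_\pi$ and $\psi_{\pi'}$ would have the same poles, forcing $\pi=\pi'$. So the Jacobian is nonzero, and the two functions are algebraically independent. ∎
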